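# One Synchronization per Pass: The Optimal Linear Rate for Parallelizing Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic averaging is a standard way to run stochastic gradient descent on many threads. For the Splash system, Zhang and Jordan proved that $m$ threads, each processing $n\ge m$ samples per iteration, reach mean-squared error $O(1/(Tmn))$ after $T$ iterations. In this paper, we determine the best dimension-free rate under the same assumptions when each iteration is a pass over a fixed dataset. We give a gradient-only algorithm that synchronizes once per iteration and whose error contracts by a factor $O(1/(n\sqrt m))$ per iteration, for any $m$ polynomial in $n$. The best earlier factors we know of are of order $1/n$ and $1/\sqrt{mn}$. We also prove a matching lower bound for arbitrary randomized algorithms with unrestricted messages. The two contraction factors agree in their dependence on the condition number as well.

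## 1 Introduction

Stochastic gradient descent (SGD) has cheap updates, but exchanging each of them over a network is expensive. Parallel implementations therefore let every thread process a large batch before the results are averaged. The cost of such a method is governed by the number of synchronizations needed to minimize the empirical risk
$$L(w)=\frac1{|S|}\sum_{x\in S}\ell(w;x)$$
on a fixed dataset $S$.

Zhang and Jordan [21] analyzed this scheme for their system Splash. Suppose that $m$ threads each draw $n$ elements of $S$ per iteration and average their iterates at the end of it. For smooth and strongly convex $L$ with minimizer $w^*$, their Theorem 2 gives
$$\mathbb E\|w^T-w^*\|^2\le \frac{4G^2}{\lambda^2Tmn}+\frac{C_1}{Tm^{1/2}n^{3/2}}+\frac{C_2}{Tn^2}.\tag{1}$$
Here $G$ bounds the gradients and $\lambda$ is the strong convexity constant.

The leading term is optimal when every sample is new. By default, however, a Splash iteration is a full pass over the data, so that $|S|=mn$. In this regime, variance reduction and approximate Newton methods converge linearly. Their squared error contracts per synchronization by roughly $1/n$ [4, 7, 12], or by $1/\sqrt{mn}$ times a dimension-dependent factor [3]. The first rate gains nothing from additional threads, and the second improves on it only when $m>n$.

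In this paper, we show that the optimal dimension-free factor is of order $\kappa^2/(n\sqrt m)$, where $\kappa$ is the condition number.

**Upper Bound.** We add a control variate to the local update and a gradient sweep to the end of each iteration. A thread then evaluates at most $3n$ gradients and sends two vectors per iteration. Under the assumptions behind (1), for $m\le n^2/\kappa^{12}$ and all $T\ge2$, we prove
$$\mathbb E\|w^T-w^*\|^2\le \frac{C}{n^2}\left(\frac{c\,\kappa^2}{n\sqrt m}\right)^{T-2},$$
where $c$ is a universal constant. The same rate, with larger constants, extends to any polynomial number of threads.

**Lower Bound.** No algorithm whose threads touch $O(n)$ elements per iteration has a better dimension-free factor, up to a constant. This holds even if the threads revisit their elements many times and broadcast everything they see. In particular, the factor $1/(mn)$ that one might expect from linear speedup is unattainable in high dimension.

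## 2 Strategy for Parallelization

Unless stated otherwise, $|S|=mn$. As in the analysis of [21], every thread can sample from all of $S$.

### 2.1 Two existing strategies

Suppose that a point $w$ and the exact gradient $\nabla L(w)$ are known. With $n$ elements, one thread can then reduce the distance to $w^*$ by a factor of order $n^{-1/2}$. It can do so by solving a local problem or by taking variance-reduced (SVRG) steps [6].

The first strategy uses one such solution and computes the exact gradient there. The squared error contracts by $1/n$, regardless of $m$.

The second strategy averages $m$ independent solutions. If these are nearly unbiased, the squared error contracts by $1/(mn)$. But the average is known only after a synchronization, and computing the gradient at it takes another. The factor per synchronization is therefore $1/\sqrt{mn}$.

### 2.2 Our strategy

We avoid the second synchronization by letting each thread evaluate its share of the gradient at its own solution. The shared variables are an iterate $w^k$ and a gradient estimate $g^k$. Fix an integer $r\ge1$ and set
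$$\alpha=2^r,\qquad P=2^{r+3},\qquad t_0=16\alpha P\kappa^2,\qquad \eta_j=\frac{\alpha}{\lambda(t_0+j)}.$$
Let $\Pi_W$ be the projection onto the feasible set $W$, and let $w^0\in W$ be arbitrary. Iteration $k+1$ has three steps.

1. **Local descent.** Thread $i$ sets $v_0=w^k$. For $j=0,\dots,n-1$, it independently draws $x_j$ uniformly from $S$ and sets $v_{j+1}=\Pi_W(v_j-\eta_jd_j)$, where
$$d_j=\begin{cases}\nabla\ell(v_j;x_j),&k=0,\\ \nabla\ell(v_j;x_j)-\nabla\ell(w^k;x_j)+g^k,&k\ge1.\end{cases}$$
Its local solution is $w_i=v_n$.

2. **Sweep.** A shared random seed determines a fresh, uniformly random partition of $S$ into blocks $S_1,\dots,S_m$ of size $n$. Thread $i$ computes $g_i=\frac1n\sum_{x\in S_i}\nabla\ell(w_i;x)$.

3. **Averaging.** One synchronization produces $w^{k+1}=\frac1m\sum_iw_i$ and $g^{k+1}=\frac1m\sum_ig_i$.

### 2.3 A quadratic example

An informal calculation explains the rate. Suppose that the losses are quadratic, with Hessians $A_x$ whose mean is $A$. Then
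$$g^{k+1}-\nabla L(w^{k+1})=\frac1{mn}\sum_{i=1}^m\sum_{x\in S_i}(A_x-A)(w_i-w^{k+1}).$$
Let $\delta_k$ be the error of $w^k$, and let $\varepsilon_k$ be the error of $g^k$. The local solutions scatter by about $\delta_k/\sqrt n$, and the sum above averages this scatter over $mn$ centered terms. Hence
$$\varepsilon_{k+1}\approx\frac{\delta_k}{n\sqrt m},\qquad \delta_{k+1}\approx\varepsilon_k+\frac{\delta_k}{\sqrt{mn}}.$$
The distance shrinks by $1/(n\sqrt m)$ every two iterations, so its square shrinks by that factor per iteration.

## 3 Convergence Analysis

We write $\|\cdot\|$ for the Euclidean and operator norms. The losses are twice continuously differentiable. The following assumptions are those of [21].

**Assumption A.** The set $W\subset\mathbb R^d$ is compact and convex. It contains the open ball of radius $\rho>0$ around $w^*=\arg\min_{w\in W}L(w)$.

**Assumption B.** For all $w\in W$ and $x\in S$,
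$$\|\nabla\ell(w;x)\|\le G,\qquad\|\nabla^2\ell(w;x)\|\le H,\qquad\|\nabla^2\ell(w;x)-\nabla^2\ell(w^*;x)\|\le M\|w-w^*\|.$$

**Assumption C.** For all $w\in W$, $\nabla^2L(w)\succeq\lambda I$.

The condition number is $\kappa=H/\lambda$. The individual losses need not be convex.

**Upper bound.** The first theorem applies to every $m$ and $n$. Its proof is in Appendix A.

**Theorem 1.** *Under Assumptions A–C, for every $T\ge2r$, the algorithm of Section 2.2 satisfies*
$$\mathbb E\|w^T-w^*\|^2\le\frac C{n^2}\,\vartheta^{\,T-2r},\qquad\text{where}\qquad \vartheta=c_r\max\left\{\frac{\kappa^2}{n\sqrt m},\ \Big(\frac{\kappa^4}n\Big)^{2^r}\right\}.\tag{2}$$
*The constant $c_r$ depends only on $r$. The constant $C$ depends only on $r,G,H,M,\lambda,\rho$.*

Take $r=1$, and let $n$ be large enough that $\vartheta\le1/2$. For all $m$ and all $T\ge2$, bound (2) is then at most a constant times the last term of (1) alone, and it decays exponentially in $T$. The warm start and the auxiliary projection used in [21] are not needed, although our stepsizes require a bound on $\kappa$.

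For $r=1$, the first term of the maximum dominates when $m\le n^2/\kappa^{12}$. For fixed $\kappa$, large $n$, and $m$ bounded by any polynomial in $n$, it dominates for a suitable fixed $r$.

The theorem also gives a comparison at equal cost, including for larger datasets. Suppose that $|S|\ge mn$ is a multiple of $m$. The $Tn$ gradients per thread used in (1) pay for $T'=\lfloor Tmn/(3|S|)\rfloor$ of our iterations with block size $|S|/m$, and these use fewer synchronizations. If $T'\ge2r$, then (2) holds with $(T',|S|/m)$ in place of $(T,n)$. We claim no improvement over (1) for shorter runs.

**Lower bound.** A *query* $(x,w,u)$ returns $\ell(w;x)$, $\nabla\ell(w;x)$ and $\nabla^2\ell(w;x)u$. A *$(T,m,s,Q)$-algorithm* accesses the losses only through queries, and runs $T$ iterations on $m$ threads subject to three rules.

- In each iteration, a thread makes at most $Q$ queries, involving at most $s$ distinct elements.
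- A query, including its element, may be any measurable function of a shared random seed, all answers from earlier iterations, and the thread's own earlier answers.
- The output $\hat w$ may be any measurable function of the seed and all answers.

There is no linear-span assumption and no limit on message size. The next theorem is proved in Appendix B.

**Theorem 2.** *Fix $\lambda$ and $H$ with $\kappa\ge5$, and positive integers $T,m,s,Q,N$ with $\kappa^2\le s\sqrt m\le N/4$. For all sufficiently large $d$ and every $(T,m,s,Q)$-algorithm, there is a dataset of $N$ quadratic losses on which*
$$\mathbb E\|\hat w-w^*\|^2\ge\frac14\left(\frac{\kappa^2}{2304\,s\sqrt m}\right)^{T+1}.$$
*The dataset satisfies Assumptions A–C with $W$ the unit ball, $\rho=1/2$, $G=2H$ and $M=0$.*

Our algorithm has $s=2n$ and $Q=3n$. With $N=mn$, Theorem 2 applies whenever $m\ge64$ and $n\ge\kappa^2\ge25$. If the first term in (2) dominates, the best dimension-free contraction factor therefore lies between
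$$\frac1{4608}\cdot\frac{\kappa^2}{n\sqrt m}\qquad\text{and}\qquad c_r\cdot\frac{\kappa^2}{n\sqrt m}.$$
Some condition on the dimension is necessary in Theorem 2. With $d$ queries per element, the threads could recover a quadratic objective exactly in one pass.

## 4 Related Work

Periodic averaging is now usually studied under the name local SGD [14]. Under a Lipschitz Hessian, Yuan and Ma [18] obtain a remainder term $\tilde O(1/(T^4n^2))$ in our notation, and $\tilde O(1/(T^8n^2))$ with acceleration. Their leading term remains $\tilde O(1/(Tmn))$. Reshuffling a fixed dataset gives rates that are still polynomial in the number of passes [19].

Linear rates come from variance reduction [5, 6, 9] and from approximate Newton methods [4, 7, 12, 16]. The analysis of Fan, Guo and Wang [4] yields a squared-error factor $\tilde O(\kappa^2/n)$ per round, both with a single solver and with averaging over two rounds. For linear models, Dereziński and Mahoney [3] remove the bias of averaged Newton steps. Each of their steps needs a gradient exchange and an averaging round. The table compares these guarantees for fixed $\kappa$, ignoring logarithms.

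| Method | Squared-error factor per synchronization | At $m=n$ |
|---|---|---|
| Local approximate Newton steps [4, 7, 12] | $1/n$ | $n^{-1}$ |
| Determinantal averaging [3] | $\mathrm{poly}(d)/\sqrt{mn}$ | $\mathrm{poly}(d)\,n^{-1}$ |
| Theorem 1, matched by Theorem 2 | $1/(n\sqrt m)$ | $n^{-3/2}$ |

The methods in the first row keep one partition throughout, whereas ours resamples, as in [3, 21]. Theorem 2 covers both kinds of access.

The closest algorithm to ours is CentralVR of De and Goldstein [2]. It also averages iterates and locally evaluated gradients once per pass. SCAFFOLD [8] uses related control variates. Our sweep evaluates gradients exactly at the points being averaged, and on an independent partition. This produces the cancellation of Section 2.3. Our bound on the bias of a single thread adapts the arguments of [20, 21].

The multi-round lower bounds of Arjevani and Shamir [1] and Lee et al. [9] restrict the operations an algorithm may perform. Woodworth et al. [17] allow general algorithms, but their oracle draws a new sample at each call. None of these bounds identifies the factor $\sqrt m$. Our construction uses creation operators from free probability [15]. To handle arbitrary algorithms, we adapt the Gaussian conditioning method of Simchowitz, El Alaoui and Recht [13].

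## 5 Conclusion

With one synchronization per pass, the optimal dimension-free contraction factor is of order $\kappa^2/(n\sqrt m)$ over a wide range of $m$ and $n$. It is attained by averaging two vectors per iteration. We have not determined the optimal prefactor, or whether the same factor can be attained when every thread keeps a single fixed block of the data.

# Appendix

## A Proof of Theorem 1

For a random vector $Y$, let $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. We use the following standard inequality (see [11]). If $p\ge2$, the vectors $Y,Y'$ are bounded, and $\mathbb E[Y'\mid Y]=0$, then
$$\|Y+Y'\|_p^2\le\|Y\|_p^2+(p-1)\|Y'\|_p^2.\tag{3}$$
To check it, let $\psi(t)=\mathbb E\|Y+tY'\|^p$. Then $\psi'(0)=0$, and Hölder's inequality gives $\psi''\le p(p-1)\psi^{1-2/p}\|Y'\|_p^2$. Hence $(\psi^{2/p})''\le2(p-1)\|Y'\|_p^2$, and integrating twice gives (3).

The assumptions imply $\nabla L(w^*)=0$, and $\|w-w^*\|\le G/\lambda$ for all $w\in W$. For $k\ge1$, define
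$$e_k=g^k-\nabla L(w^k),\qquad\varepsilon_k=\|e_k\|/\lambda,\qquad X_k=\|w^k-w^*\|+\varepsilon_k.$$
Set $e_0=0$, $\varepsilon_0=0$ and $X_0=G/\lambda$. We also use the shorthands
$$h=\sqrt{t_0/n},\qquad\theta=hm^{-1/4},\qquad\beta=\frac{M+3G/\rho^2}\lambda,\qquad\nu_k=\varepsilon_k+hX_k.$$

The next two lemmas describe iteration $k+1$. All moments in them are conditional on the first $k$ iterations. They are proved in Sections A.1 and A.2.

**Lemma 1.** *Let $z$ minimize $L(v)+\langle e_k,v\rangle$ over $W$. Then $\|z-w^*\|\le\varepsilon_k$, and each local solution satisfies*
$$\|w_i-z\|_P\le hX_k,\qquad\|\mathbb E w_i-w^*\|\le\varepsilon_k+h^{2\alpha}X_k+4\beta\nu_k^2.$$

**Lemma 2.** *For $2\le p\le P/2$, we have the coarse bounds*
$$\|\varepsilon_{k+1}\|_p\le2\kappa hX_k,\qquad\|X_{k+1}\|_p\le\varepsilon_k+3\kappa hX_k,\tag{4}$$
*and the refined bounds*
$$\|\varepsilon_{k+1}\|_p\le\theta^2X_k+\beta\nu_k^2,\qquad\|X_{k+1}\|_p\le\varepsilon_k+(h^{2\alpha}+2\sqrt P\,\theta+\theta^2)X_k+5\beta\nu_k^2.\tag{5}$$

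The quadratic terms in (5) involve higher moments. We first obtain a slow rate for a high moment from (4). We then repeatedly halve the order of the moment and square the rate.

Let $\Lambda=3+2\sqrt P$ and $\omega=4\Lambda^2\kappa h$. For $l=0,\dots,r$, let
$$\mu_l=\max\{2\Lambda\theta,\ \omega^{2^l}\},\qquad p_l=2^{r+1-l}.$$
For the rest of this argument, moments are unconditional, and $\lesssim$ hides constants depending only on $r$, $\beta$ and $G/\lambda$. It suffices to prove
$$\mathbb E\|w^T-w^*\|^2\lesssim\omega^4\mu_r^{2(T-2r)}.\tag{6}$$
Indeed, $\omega^4=(4\Lambda^2\kappa)^4t_0^2/n^2$, and $\mu_r^2\le\vartheta$ for a suitable $c_r$. If $\omega\ge1$, then (6) follows from $\|w^T-w^*\|\le G/\lambda$. We therefore assume $\omega<1$.

For $\mu\in(0,1]$, define the potential
$$\Psi_k^\mu=\varepsilon_k+qX_k,\qquad\text{where } q=\frac{\mu}{2\Lambda}.$$

**A slow rate.** Take $\mu=\sqrt\omega$, so that $q^2=\kappa h$ and $h\le q$. By (4),
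$$\|\Psi^\mu_{k+1}\|_{P/2}\le5q\|\Psi^\mu_k\|_{P/2}\le\sqrt\omega\,\|\Psi^\mu_k\|_{P/2}.$$
We have $\nu_0\lesssim\omega$. At $k=0$, bound (5) gives $\|\varepsilon_1\|_{P/2}\lesssim\omega^2$, and bound (4) gives $\|X_1\|_{P/2}\lesssim\omega$. Thus $\|\Psi_1^\mu\|_{P/2}\lesssim\omega^{3/2}$. Since $\nu_k\le\Psi_k^\mu$,
$$\|\nu_k\|_{P/2}^2\lesssim\omega^{k+2}\qquad\text{for all }k\ge0.\tag{7}$$

**Squaring the rate.** Take $\mu=\mu_l$ and $p=p_l$ for some $l$. Then $2\Lambda\max\{\theta,h^{2\alpha}\}\le\mu\le\omega$, so $q\ge\max\{\theta,h^{2\alpha}\}$. Bound (5) gives
$$\|\Psi_{k+1}^\mu\|_p\le\frac\mu2\|\Psi_k^\mu\|_p+6\beta\|\nu_k\|_{2p}^2.$$
Also $\Psi_0^\mu\lesssim\mu\le\omega^2/\mu$. Unrolling the recursion shows that, for any $b\ge0$,
$$\|\nu_k\|^2_{2p}\lesssim\omega^2\mu^{k-b}\ \text{ for all }k\quad\Longrightarrow\quad\|\Psi_k^\mu\|_p\lesssim\omega^2\mu^{k-b-1}\ \text{ for all }k.\tag{8}$$

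For $l=0$ we have $\mu_0=\omega$ and $2p_0=P/2$, so (7) is the hypothesis of (8) with $b=0$. Since $h\le\omega/(2\Lambda)$, we have $\nu_k\le\Psi_k^\omega$, and therefore
$$\|\nu_k\|_{p_0}^2\lesssim\omega^{2k+2}.\tag{9}$$
We claim that for $l=1,\dots,r$ and all $k\ge0$,
$$\|X_k\|_{p_l}\lesssim\omega^2\mu_l^{k-2l}.\tag{10}$$
For $l=1$, use (9) and $\omega^2\le\mu_1$ to apply (8) with $b=0$. The claim follows from $X_k\le2\Lambda\Psi_k^\mu/\mu$.

Now assume (10) for some $l<r$. We verify that
$$\|\nu_k\|_{p_l}^2\lesssim\omega^2\mu_{l+1}^{k-2l}.$$
For $k\ge2l$, this follows from (10), because $\nu_k\le2X_k$ and $\mu_l^2\le\mu_{l+1}$. For $k<2l$, it follows from (9). Applying (8) with $b=2l$ proves (10) for $l+1$.

Since $p_r=2$, the case $l=r$ gives (6). ∎

### A.1 Proof of Lemma 1

We drop the index $k$ and write $t=t_0+j$, so that $\lambda\eta_j=\alpha/t$. Optimality of $z$ and strong convexity give
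$$\lambda\|z-w^*\|^2\le\langle\nabla L(z),z-w^*\rangle\le\langle e,w^*-z\rangle.$$
Hence $\|z-w^*\|\le\varepsilon$ and $\|v_0-z\|\le X$.

Write $d_j=\nabla L(v_j)+e+\xi_j$, where $\xi_j$ has mean zero given the past. For $k\ge1$ we have $\|\xi_j\|\le2H\|v_j-v_0\|$, and for $k=0$ we have $\|\xi_j\|\le2G\le2HX$. In both cases,
$$\|\xi_j\|\le2H(\|v_j-z\|+X).$$

**Moments.** Let $\sigma_j=\|v_j-z\|_P$. The point $z$ satisfies $z=\Pi_W(z-\eta_j(\nabla L(z)+e))$, and the projection is nonexpansive. Since $\eta_j\le1/H$, the map $v\mapsto v-\eta_j\nabla L(v)$ is $(1-\lambda\eta_j)$-Lipschitz on $W$. Inequality (3) therefore gives
$$\sigma_{j+1}^2\le(1-\lambda\eta_j)^2\sigma_j^2+8P\eta_j^2H^2(\sigma_j^2+X^2).$$
We have $8P\eta_j^2H^2=\alpha t_0/(2t^2)\le\lambda\eta_j/2$ and $\lambda\eta_j\le1/2$. Thus
$$\sigma_{j+1}^2\le\Big(1-\frac\alpha t\Big)\sigma_j^2+\frac{\alpha t_0X^2}{2t^2}.$$
Because $\alpha\ge2$, we have $(t-\alpha/2)/t^2\le1/(t+1)$. Induction on $j$ gives
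$$\sigma_j^2\le t_0X^2/t.\tag{11}$$
Taking $j=n$ proves the moment bound.

**Bias.** Let $A=\nabla^2L(w^*)$ and $u_j=v_j-w^*$. By (11), both $\mathbb E\|u_j\|^2$ and $\mathbb E\|u_{j+1}\|^2$ are at most $2\varepsilon^2+2t_0X^2/t$. Assumption B gives
$$\|\nabla L(v_j)-Au_j\|\le\tfrac M2\|u_j\|^2.$$

Since $\|g^k\|\le G$ for $k\ge1$, we always have $\|d_j\|\le3G$. The projection therefore moves $v_j-\eta_jd_j$ by at most $3G\eta_j$. When it moves the point at all, $v_{j+1}$ lies on the boundary of $W$, so $\|u_{j+1}\|\ge\rho$. By Markov's inequality, the expected displacement is at most $3G\eta_j\mathbb E\|u_{j+1}\|^2/\rho^2$.

It follows that $b_j=\|\mathbb Eu_j+A^{-1}e\|$ satisfies $b_0\le X$ and
$$b_{j+1}\le\Big(1-\frac\alpha t\Big)b_j+\frac{\alpha\beta}t\Big(2\varepsilon^2+\frac{2t_0X^2}t\Big).$$
Using $1-\alpha/t\le(t/(t+1))^\alpha$ and $(t-\alpha/2)/t^2\le1/(t+1)$, induction gives
$$b_j\le(t_0/t)^\alpha X+2\beta\varepsilon^2+4\beta t_0X^2/t.$$
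Take $j=n$ and use $\|A^{-1}e\|\le\varepsilon$. ∎

### A.2 Proof of Lemma 2

We again drop the index $k$, and write $\bar w=w^{k+1}$ and $N=mn$. The local solutions are independent and identically distributed, and they are independent of the partition.

**Coarse bounds.** The blocks cover $S$ exactly once, so
$$e_{k+1}=\frac1N\sum_i\sum_{x\in S_i}\big(\nabla\ell(w_i;x)-\nabla\ell(\bar w;x)\big).$$
Lemma 1 gives $\|w_i-\bar w\|_p\le2hX$ and $\|\bar w-w^*\|_p\le\varepsilon+hX$. Since each gradient is $H$-Lipschitz, (4) follows.

**Refined bounds.** Let $A_x=\nabla^2\ell(w^*;x)$. Generate the partition from a uniformly random ordering $\pi(1),\dots,\pi(N)$ of $S$. Set $y_j=w_i-z$ when position $j$ belongs to block $i$. Expand all gradients around $w^*$, and use $\sum_x(A_x-A)=0$. This gives
$$\Big\|e_{k+1}-\frac fN\Big\|\le\frac Mm\sum_i\|w_i-w^*\|^2,\qquad\text{where } f=\sum_{j=1}^N(A_{\pi(j)}-A)y_j.$$
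Since $2p\le P$, Lemma 1 bounds the $p$-norm of the right-hand side by $M\nu^2$.

To bound $f$, we use the permutation martingale of Maurey [10]. Given the $y_j$, the mean of $f$ is zero. Reveal $\pi(1),\pi(2),\dots$ in turn. Let $\bar A_j$ be the mean of $A_x$ over the elements not revealed before step $j$. For $j<N$,
$$\bar A_{j+1}-\bar A_j=-\frac{A_{\pi(j)}-\bar A_j}{N-j}.$$
Hence the $j$-th increment of the Doob martingale of $f$ is
$$(A_{\pi(j)}-\bar A_j)\Big(y_j-\frac1{N-j}\sum_{j'>j}y_{j'}\Big),$$
and the last increment is zero. Each increment has $p$-norm at most $4HhX$. By (3) and $16P\kappa^2\le t_0$,
$$\frac{\|f\|_p}{\lambda N}\le\frac{4\sqrt P\,\kappa hX}{\sqrt{mn}}\le\frac{h^2X}{\sqrt m}=\theta^2X.$$
This proves the first bound in (5).

Applying (3) to the independent local solutions gives
$$\|\bar w-\mathbb Ew_1\|_p\le2\sqrt{P/m}\;hX\le2\sqrt P\,\theta X.$$
Adding the bias from Lemma 1 and the bound on $\varepsilon_{k+1}$ proves the second. ∎

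## B Proof of Theorem 2

By scaling the losses we may take $\lambda=1$. Let $S=\{1,\dots,N\}$, $K=T+1$ and $D=s\sqrt m$.

**A space of words.** Let $f_0,\dots,f_N$ be an orthonormal basis of $E=\mathbb R^{N+1}$. Put
$$a_x=\frac{f_0+\kappa f_x}4,\qquad\bar a=\frac1N\sum_{x\in S}a_x,\qquad V=\bigoplus_{j=0}^KE^{\otimes j}.$$
Let $o$ be a unit vector of degree zero. A word $x_1\cdots x_j$ with $j\le K$ represents the tensor $a_{x_1}\otimes\cdots\otimes a_{x_j}$, and the empty word represents $o$.

For $a\in E$, let $C_a$ map $v$ to $v\otimes a$ in degrees below $K$, and to zero in degree $K$. Then $\|C_a\|=\|a\|$. Define the symmetric operators
$$J_x=C_{a_x}+C_{a_x}^\top,\qquad\bar J=\frac1N\sum_xJ_x=C_{\bar a}+C_{\bar a}^\top.$$
The first summand of $J_x$ appends the letter $x$ to a word. The second deletes the last letter and multiplies by a scalar. Since $N\ge4\kappa^2$, we have $\|J_x\|\le\frac12\sqrt{1+\kappa^2}$ and $\|\bar J\|\le3/4$. Let
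$$v^*=\tfrac12(2I-\bar J)^{-1}o,$$
so that $\|v^*\|\le1/2$.

Suppose that thread $i$ uses the elements $S_{k,i}$ in iteration $k$, where $|S_{k,i}|\le s$. Call a word *$(k,i)$-admissible* if it is a concatenation of $k$ possibly empty segments, such that the $l$-th segment uses only letters of a single set $S_{l,i_l}$, and $i_k=i$. Let $V_{k,i}$ be the span of these words, and let $V_{\rm out}=\sum_iV_{T,i}$. Deleting the last letter preserves admissibility, and so does appending a letter of $S_{k,i}$. Hence
$$o\in V_{k,i},\qquad V_{k',i'}\subset V_{k,i}\ \text{ for }k'<k,\qquad J_xV_{k,i}\subset V_{k,i}\ \text{ for }x\in S_{k,i}.\tag{12}$$

**Lemma 3.** *For every choice of the sets $S_{k,i}$,*
$$\operatorname{dist}(v^*,V_{\rm out})\ge\Delta:=\frac34\Big(\frac{\kappa^2}{2304D}\Big)^{K/2}.$$

**The random dataset.** Let $U:V\to\mathbb R^d$ be a uniformly random linear isometry. Independently for each $x$, let $Z_x=(\Gamma_x+\Gamma_x^\top)/\sqrt{2d}$, where $\Gamma_x$ is a $d\times d$ matrix of independent standard Gaussians. With $\tau=\Delta/12$, define
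$$\ell(w;x)=\tfrac12\langle w,(2I+Y_x)w\rangle-\tfrac12\langle Uo,w\rangle,\qquad Y_x=\tau Z_x-UJ_xU^\top.$$

Since $\|Z_x\|\to2$ in probability as $d\to\infty$, the event $\mathcal G=\{\max_x\|Z_x\|\le3\}$ has probability tending to one. On $\mathcal G$, every Hessian has norm at most $\frac94+\frac12\sqrt{1+\kappa^2}\le\kappa$, and $\nabla^2L\succeq I$. The unconstrained minimizer has norm at most $1/2$. Thus Assumptions A–C hold with the stated constants. Moreover, $\nabla L(Uv^*)=\frac\tau N\sum_xZ_xUv^*$, so on $\mathcal G$,
$$\|w^*-Uv^*\|\le\tfrac32\tau=\Delta/8.\tag{13}$$

We reveal $Uo$ to the algorithm. Every query can then be answered from two products of the form $Y_xu$. After doubling $Q$ and padding, we may assume that each thread requests exactly $Q$ such products per iteration. We may also assume $\|\hat w\|\le1$, since projecting onto $W$ cannot increase the error.

Call the table of queried elements the *schedule*. It determines the sets $S_{k,i}$.

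**Lemma 4.** *For every fixed schedule, $\mathbb E\operatorname{dist}(U^\top\hat w,V_{\rm out})^2\to0$ as $d\to\infty$, uniformly over algorithms that follow this schedule.*

The lemmas are proved in Sections B.1 and B.2. We first finish the proof of the theorem.

An adaptive algorithm has at most $N^{TmQ}$ possible schedules, a number independent of $d$. For each of them, consider the algorithm that chooses its vectors and its output by the original rules, but always takes its elements from that schedule. The two runs coincide whenever the original algorithm follows that schedule. Lemma 4, Markov's inequality and a union bound now show that
$$\operatorname{dist}(U^\top\hat w,V_{\rm out})\le\Delta/8$$
with probability tending to one, where $V_{\rm out}$ belongs to the realized schedule.

For large $d$, this event and $\mathcal G$ hold together with probability at least $0.9$. In that case, Lemma 3 and (13) give
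$$\|\hat w-w^*\|\ge\|U^\top\hat w-v^*\|-\Delta/8\ge3\Delta/4.$$
Hence some dataset in $\mathcal G$ has mean-squared error at least $0.9\,(3\Delta/4)^2$. This exceeds the bound in the theorem. ∎

### B.1 Proof of Lemma 3

We construct a tensor that is orthogonal to $V_{\rm out}$ and correlated with $v^*$.

Write $x\sim_ky$ if some set $S_{k,i}$ contains both $x$ and $y$. There are at most $ms^2=D^2$ such ordered pairs. Let $B_k$ be the set of $x$ with more than $D$ neighbors under $\sim_k$. Then $|B_k|\le D$. Define
$$\phi(x_1,\dots,x_K)=\prod_{k=1}^T\Big(1-\mathbf 1[x_k\in B_k]-\mathbf 1[x_k\notin B_k,\ x_k\sim_kx_{k+1}]\Big).$$
Each factor is zero or one.

**The function vanishes on admissible words.** In a $(T,i)$-admissible word of length $K$, let $\sigma(j)$ be the index of the segment containing letter $j$. Since $\sigma(T+1)\le T$, there is a smallest $k\ge1$ with $\sigma(k+1)\le k$. Minimality gives $\sigma(k)\ge k$. As $\sigma$ is nondecreasing, $\sigma(k)=\sigma(k+1)=k$. Thus $x_k\sim_kx_{k+1}$, and the $k$-th factor is zero.

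**Its mean is large.** Choose the letters from left to right. To keep all factors equal to one, each letter must avoid at most $2D\le N/2$ values. Hence the mean of $\phi$ over $S^K$ is at least $2^{-K}$.

**It is represented by a tensor of small norm.** Expand $\phi$ into $3^T$ terms. Up to sign, each term is the indicator that the letters in some set $R$ of positions form a tuple in some set $\Omega\subset S^R$. We claim that $|\Omega|\le D^{|R|}$.

Link positions $k$ and $k+1$ when the term contains $\mathbf 1[x_k\notin B_k,\ x_k\sim_kx_{k+1}]$. This splits $R$ into maximal linked runs. A run of length one is constrained to $B_k$, so it has at most $D$ values. A longer run has at most $D^2$ values for its first pair. Each later letter has at most $D$ values, because its predecessor lies outside the corresponding $B_k$. This proves the claim.

Observe that $\langle4f_0,a_x\rangle=1$ and $\langle4f_y/\kappa,a_x\rangle=\mathbf 1[x=y]$. For each tuple $(y_k)\in\Omega$, form the tensor with factor $4f_{y_k}/\kappa$ at positions $k\in R$ and factor $4f_0$ elsewhere. These tensors are orthogonal. The inner product of their sum with a word of length $K$ is the indicator in question. The sum has squared norm
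$$16^K|\Omega|\kappa^{-2|R|}\le16^K(D/\kappa^2)^K,$$
where we used $D\ge\kappa^2$. Adding the terms with their signs gives $\Phi\in E^{\otimes K}$ such that
$$\langle\Phi,a_{x_1}\otimes\cdots\otimes a_{x_K}\rangle=\phi(x_1,\dots,x_K),\qquad\|\Phi\|\le3^{K-1}4^K(D/\kappa^2)^{K/2}.$$

The tensor $\Phi$ is orthogonal to admissible words of length $K$ and to all shorter words. Hence $\Phi\perp V_{\rm out}$.

Finally, $v^*=\frac14\sum_{j\ge0}(\bar J/2)^jo$. The operator $\bar J$ maps each power $\bar a^{\otimes j}$ to a nonnegative combination of such powers. The degree-$K$ component of $v^*$ is therefore $c\,\bar a^{\otimes K}$ with $c\ge2^{-K-2}$. Since $\langle\Phi,\bar a^{\otimes K}\rangle$ is the mean of $\phi$,
$$\operatorname{dist}(v^*,V_{\rm out})\ge\frac{\langle\Phi,v^*\rangle}{\|\Phi\|}\ge\frac{2^{-2K-2}}{3^{K-1}4^K}\Big(\frac{\kappa^2}D\Big)^{K/2}=\Delta.$$
∎

### B.2 Proof of Lemma 4

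Index the queries by triples $(k,i,j)$ of iteration, thread and local position. Call a set $\mathcal V$ of queries a *view* if, together with any query $(k,i,j)$, it contains all queries from earlier iterations and all $(k,i,j')$ with $j'<j$. Let $F(\mathcal V)$ be the span of $o$ and of the spaces $V_{k,i}$ with $(k,i,j)\in\mathcal V$. A random vector is *determined by $\mathcal V$* if it is a function of the seed, $Uo$, and the answers in $\mathcal V$.

We prove that for every view $\mathcal V$, and every $u$ determined by $\mathcal V$ with $\|u\|\le1$,
$$\mathbb E\operatorname{dist}(U^\top u,F(\mathcal V))^2\to0\qquad\text{as }d\to\infty,\tag{14}$$
uniformly over the algorithm and $u$. The lemma is the case in which $\mathcal V$ contains all queries. We use induction on $|\mathcal V|$.

Let $F=F(\mathcal V)$, and let $U_F$ be the restriction of $U$ to $F$. Let $\mathcal I$ be the mutual information between $U$ and the answers in $\mathcal V$, conditional on $U_F$ and the seed.

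**The information is sublinear in $d$.** For the empty view, $\mathcal I=0$. Otherwise, list the queries of $\mathcal V$ in lexicographic order and apply the chain rule.

Consider a query $(k,i,j)$ that requests $Y_xv$. Let $\Pi$ project onto the orthogonal complement of the vectors sent to element $x$ earlier in the list. Put $q=\Pi v/\|\Pi v\|$, or $q=0$ if $\Pi v=0$. The earlier answers determine $Y_x(I-\Pi)$, and by symmetry also $(I-\Pi)Y_x$. So the new answer is a function of the earlier answers and $\Pi Y_xq$. It carries no information when $q=0$.

Given $U$, the seed and the earlier answers, the compression $\Pi Z_x\Pi$ has the law of the same compression of a fresh copy of $Z_x$. This is the Gaussian conditioning fact used in [13]. It follows by induction from orthogonal invariance: in an orthonormal basis beginning with the new query direction, a product reveals one row and column, and the remaining block is independent of them. For $q\ne0$, the conditional law of the new part of the answer is therefore
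$$\Pi Y_xq\sim\mathcal N\Big(-\Pi UJ_xU^\top q,\ \frac{\tau^2}d(\Pi+qq^\top)\Big).\tag{15}$$

Let $\mathcal V'$ consist of the queries earlier in the list that belong either to an iteration before $k$, or to a thread $i'$ of iteration $k$ with $x\in S_{k,i'}$. This is a view smaller than $\mathcal V$. It contains every earlier query to $x$ in the list, and everything on which the current query depends. Hence $q$ is determined by $\mathcal V'$.

Put $F'=F(\mathcal V')$. By (12), $F'$ lies in a sum of spaces $V_{k,i'}\subset F$ with $x\in S_{k,i'}$, and each of these is invariant under $J_x$. Thus $J_xF'\subset F$.

Let $q'$ be the projection of $U^\top q$ onto $F'$. Both $q'$ and $UJ_xq'$ can be computed from $q$ and $U_F$. Replacing $U^\top q$ by $q'$ in (15) therefore gives a reference distribution that depends only on $U_F$, the seed and the earlier answers. The chain-rule term for this query is at most the expected Kullback–Leibler divergence of (15) from this reference. That is at most
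$$\frac{d\,\|J_x\|^2}{2\tau^2}\;\mathbb E\operatorname{dist}(U^\top q,F')^2.$$
The expectation tends to zero by the induction hypothesis. The number of queries does not depend on $d$, so $\mathcal I/d\to0$.

**Small information implies small correlation.** Let $y\in V$ be a unit vector orthogonal to $F$. Given $U_F$ and the seed, $Uy$ is uniform on the unit sphere of a space of dimension $d'=d-\dim F$. For fixed $u_0$ with $\|u_0\|\le1$, the even moments of $\sqrt{d'}\langle Uy,u_0\rangle$ are at most those of a standard Gaussian. Hence
$$\mathbb E\big[\exp\big(d'\langle Uy,u_0\rangle^2/4\big)\,\big|\,U_F\big]\le\sqrt2.$$

The Donsker–Varadhan inequality states that $\mathbb E_{\mathsf P}f\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log\mathbb E_{\mathsf Q}e^f$. Apply it with $\mathsf P$ the conditional joint law of $U$ and the answers, and $\mathsf Q$ the product of its marginals. This gives
$$\frac{d'}4\,\mathbb E\langle Uy,u\rangle^2\le\mathcal I+\log\sqrt2.$$
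Summing over an orthonormal basis of the orthogonal complement of $F$ in $V$, we obtain
$$\mathbb E\operatorname{dist}(U^\top u,F)^2\le\frac{4\dim V\,(\mathcal I+1)}{d-\dim V}\to0.$$
This proves (14) and completes the induction. ∎
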